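# The cost of approximating positive semidefinite tensors by power cones and by semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric $H^+$-tensors of even order are positive semidefinite (PSD) and can be described with power cones, so they have been proposed as a substitute for sums of squares in polynomial optimization. We measure the cost of any substitute of this kind. Fix an even order $m\ge4$ and a dimension $n$. Consider conic formulations, chosen independently of the input tensor, that approximate the cone of PSD tensors within $\varepsilon\to0$, and let their size be the total dimension of the cones used. For $n\ge15$, the smallest semidefinite formulation, with blocks of arbitrary order, has size between $\varepsilon^{-(n-14)/4+o(1)}$ and $O(\varepsilon^{-(n-1)/4})$. For $n\ge8$, the smallest power cone formulation has size $\varepsilon^{-(n-4)/2+o(1)}$. Thus giving up semidefinite constraints multiplies the exponent by $2+O(1/n)$.

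## 1 Introduction

Let $\mathbb S_{m,n}$ be the space of real symmetric tensors of even order $m$ and dimension $n$, and let $\mathcal I$ be the diagonal tensor with unit diagonal. A tensor $\mathcal A=(a_{i_1\dots i_m})$ defines the form $\mathcal Ax^m=\sum a_{i_1\dots i_m}x_{i_1}\cdots x_{i_m}$. Its extreme $H$-eigenvalues $\lambda_{\min}(\mathcal A)$ and $\lambda_{\max}(\mathcal A)$ are the minimum and maximum of this form subject to $\sum x_i^m=1$ (Qi, 2005). The cone $PSD_{m,n}$ consists of the tensors with $\lambda_{\min}\ge0$.

Shi and Zuluaga (2020) represent the symmetric $H^+$-tensors, a subcone of $PSD_{m,n}$, with the power cones $\{(x,z)\in\mathbb R^2_+\times\mathbb R:x_1^\alpha x_2^{1-\alpha}\ge|z|\}$. This lets them compute $\lambda_{\min}$ for symmetric $M$-tensors. Using results of Kuryatnikova et al. (2024), they also observe that $H^+$-tensors yield convergent hierarchies for polynomial optimization. As in Ahmadi and Majumdar (2019), the aim is to avoid the semidefinite constraints required by sums of squares (SOS). This raises the question of how the best power cone hierarchy compares with the best semidefinite one.

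**Definition 1.** A convex cone $\mathbb G\subseteq PSD_{m,n}$ is an *$\varepsilon$-approximation* if it contains $\mathcal A+\varepsilon\mathcal I$ for every $\mathcal A\in PSD_{m,n}$ with $\lambda_{\max}(\mathcal A)\le1$. A *formulation* of $\mathbb G$ is a representation
$$\mathbb G=\{\mathcal B:\ (\mathcal B,z)\in\mathbb L\text{ for some }z\in\mathbb K_1\times\dots\times\mathbb K_r\},$$
where $\mathbb L$ is a linear subspace and the $\mathbb K_j$ are closed convex cones. Its *size* is $\sum_j\dim\mathbb K_j$.

For every $\mathcal A\in\mathbb S_{m,n}$, the value $\sup\{\lambda:\mathcal A-\lambda\mathcal I\in\mathbb G\}$ then estimates $\lambda_{\min}(\mathcal A)$ within $\varepsilon(\lambda_{\max}(\mathcal A)-\lambda_{\min}(\mathcal A))$. The definition permits auxiliary variables, multipliers, changes of basis and subdivisions of the domain, provided that they are fixed before $\mathcal A$ is known.

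Let $\operatorname{sdp}_{m,n}(\varepsilon)$ be the least size of a formulation of an $\varepsilon$-approximation by cones of real PSD matrices of any orders. Define $\operatorname{pow}_{m,n}(\varepsilon)$ in the same way with power cones and copies of $\mathbb R_+$.

**Theorem 1.** *Fix an even $m\ge4$ and a dimension $n$, and let $\varepsilon\to0$.*

*(i) If $n\ge15$, there is a constant $C$ such that*
$$\frac{\varepsilon^{-(n-14)/4}}{C\log^2(1/\varepsilon)}\le\operatorname{sdp}_{m,n}(\varepsilon)\le C\varepsilon^{-(n-1)/4}.$$

*(ii) If $n\ge8$, then $\operatorname{pow}_{m,n}(\varepsilon)=\varepsilon^{-(n-4)/2+o(1)}$.*

The upper bound in (i) uses one quartic SOS constraint on each ball of a cover by balls of radius about $\varepsilon^{1/4}$. No semidefinite formulation improves its exponent by more than $13/4$. In (ii), the lower bound holds for all cones of dimension at most three, and the upper bound uses only $\mathbb R_+$. So linear, second-order cone, exponential cone and $H^+$-tensor formulations all have the same optimal exponent.

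Earlier work addresses three related questions.

- *Exact representations.* Scheiderer (2018) proved that $PSD_{m,n}$ has no semidefinite formulation unless all its forms are SOS. Part (i) is a quantitative version of his theorem for $n\ge15$, and it uses his idea of translating a form that is not SOS. Fawzi (2019), Averkov (2019) and Saunderson (2020) give obstructions for products of small cones.
- *Approximate representations.* The second-order cone has linear approximations of size logarithmic in $1/\varepsilon$ (Ben-Tal and Nemirovski, 2001). The lower bounds of Braun et al. (2015), Lee et al. (2015), Fawzi (2021) and Song and Parrilo (2023) concern growing dimension.
- *Particular hierarchies.* Convergence rates are studied by, among others, Fang and Fawzi (2021), Heijmans-Kuryatnikova et al. (2026) and Taveira Blomenhofer et al. (2026). Degree bounds for one hierarchy do not restrict other formulations.

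Both lower bounds split an average over affine subspaces into one-dimensional averages, and insert a nonlinear operation after each of them. For semidefinite cones, this operation takes a matrix square root, forms a finite difference and squares again. Each round shrinks a norm by a factor that does not depend on the order of the matrices. A rigidity lemma shows that the failure to be SOS survives every round.

Section 2 contains the tools common to both lower bounds. Sections 3 and 4 prove parts (i) and (ii), and Section 4 includes a consequence for polynomial optimization. Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $m\ge4$ is even and $0<\varepsilon\le1$. The letter $C$ denotes constants that may change from line to line and may depend on $m$ and $n$, but not on $\varepsilon$ or the formulation.

The *dehomogenizations* of $\mathcal B$ are the $n$ polynomials obtained from $\mathcal Bx^m$ by setting one variable equal to $1$. The tensor is PSD exactly when all of them are nonnegative on $[-1,1]^{n-1}$. For $\mathcal A$ as in Definition 1, the entries of $\mathcal A+\varepsilon\mathcal I$ are bounded in absolute value by a constant $\nu_0\ge1$, and its dehomogenizations are at least $\varepsilon$ everywhere.

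Write $n-1=q+\ell$ with $q,\ell\ge1$, and put
$$\mathbb X=[0,1]^q\times[-1,q+2]^\ell,\qquad\mathbb Y=[0,1]^{\ell\times q}\times[0,1]^\ell .$$
For $x=(u,a)\in\mathbb X$ and $y=(V,b)\in\mathbb Y$, let $t(x,y)=a-b-Vu$. A *step function* is constant on each box of a finite partition into boxes of positive volume. The next lemma is a case of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 1.** *Fix a nonnegative form $P$ on $\mathbb R^\ell$ of even degree at most $m$. For any formulation of an $\varepsilon$-approximation, there are faces $\mathbb K_j'$ of $\mathbb K_j$ and step functions $\alpha_j:\mathbb X\to(\mathbb K_j')^*$ and $\beta_j:\mathbb Y\to\mathbb K_j'$ such that*
$$M(x,y):=\sum_j\langle\alpha_j(x),\beta_j(y)\rangle\quad\text{satisfies}\quad|M(x,y)-P(t(x,y))|\le C\varepsilon .$$
*The dual of each face is taken in its linear span.*

*Proof.* Take a relative interior point of the cone of feasible pairs $(\mathcal B,z)$, and let $\mathbb K_j'$ be the smallest face containing its $j$th block. These faces contain all feasible $z$, and Slater's condition holds for them. For $x\in\mathbb X$, the functional $\mathcal B\mapsto\mathcal B(x,1)^m$ is nonnegative on $\mathbb G$. By conic duality it equals $\sum_j\langle\alpha_j(x),z_j\rangle$ on feasible pairs, with $\alpha_j(x)\in(\mathbb K_j')^*$.

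For $y\in\mathbb Y$, let $\mathcal A_y$ be the PSD tensor with form $x_n^{m-\deg P}P(a-bx_n-Vu)$. Then $\mathcal A_y+C\varepsilon\mathcal I\in\mathbb G$, and we take $\beta(y)$ to be a corresponding $z$. This gives the estimate. Rounding $x$ and $y$ to the centers of boxes of diameter at most $\varepsilon$ changes only $C$. ∎

Extend functions on $\mathbb X$ and $\mathbb Y$ by zero in their last argument, which now ranges over $\mathbb R^\ell$. Norms $\|\cdot\|$ and inner products of functions are those of $L^2$, with the Frobenius norm on matrix values. Let $S_h$ translate the last argument by $h$, and put $\Delta_h=S_h-I$. For $1\le i\le q$, define
$$(T_if)(\dots,v_i,\dots,a)=\int_0^1f(\dots,u_i,\dots,a+u_iv_i)\,du_i,\qquad v_i\in[0,1]^\ell .$$
These operators are contractions, commute with translations, and preserve nonnegativity and positive semidefiniteness. Put $U_i=T_q\cdots T_{i+1}$, so that $U_q=I$ and $U_0f(V,b)=\int f(u,b+Vu)\,du$.

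For $|\tau|_\infty\le1$, let $\mu_\tau$ be the distribution of $(x,y)$ when $u$ and $y$ are uniform and $t(x,y)=\tau$. Then
$$\int\langle f(x),g(y)\rangle\,d\mu_\tau=\langle S_\tau U_0f,g\rangle.\tag{1}$$

**Lemma 2.** $\|\Delta_hT_if\|\le(4\pi|h|_1)^{1/2}\|f\|$.

*Proof.* After a Fourier transform in $a$, the operator $T_i$ acts at frequency $\xi\ne0$ by $\hat f\mapsto\int_0^1e^{\mathrm iu_i\xi\cdot v_i}\hat f\,du_i$. For uniform $v_i$, the variable $\xi\cdot v_i$ has density at most $1/|\xi|_\infty$. By Plancherel's theorem, this map has squared norm at most $2\pi/|\xi|_\infty$. Finally, $|e^{\mathrm i\xi\cdot h}-1|^2\le2|\xi|_\infty|h|_1$. ∎

## 3 Semidefinite formulations

### 3.1 The lower bound

We begin with a special case of an inequality of Birman et al. (1975).

**Lemma 3.** *PSD matrices $X,Y$ satisfy $\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F$.*

*Proof.* Let $e$ be a unit eigenvector of $X-Y$ with eigenvalue $\lambda$. Then $e^\top(X^2-Y^2)e=\lambda\,e^\top(X+Y)e$, which has absolute value at least $\lambda^2$. Square this and sum over an orthonormal eigenbasis. ∎

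The next lemma converts size into a bound on norms.

**Lemma 4.** *Let $M=\sum_jM_j\le C$, where $M_j(x,y)=\operatorname{tr}(\alpha_j(x)\beta_j(y))$ and $\alpha_j,\beta_j$ are PSD step functions of order $k_j\ge1$. Put $D=\sum_jk_j^2$. Then $M(x,y)=\operatorname{tr}(A(x)B(y))$ for PSD step functions $A,B$ with*
$$\|A\|\,\|B\|\le C\sqrt D\log(2D).$$

*Proof.* Fix $j$ and put $\mathbb X_0=\mathbb X$. Given a nonempty union of boxes $\mathbb X_l$, let $G=\int_{\mathbb X_l}\alpha_j$. Inverting $G$ on its range, set
$$\hat\alpha=G^{-1/2}\alpha_jG^{-1/2},\qquad\hat\beta=G^{1/2}\beta_jG^{1/2}.$$
Then $\operatorname{tr}(\hat\alpha\hat\beta)=M_j$ on $\mathbb X_l\times\mathbb Y$, and $\int_{\mathbb X_l}\operatorname{tr}\hat\alpha\le k_j$. Let $\mathbb X_{l+1}$ be the part of $\mathbb X_l$ where $\operatorname{tr}\hat\alpha>2k_j/|\mathbb X_l|$. Its volume is at most $|\mathbb X_l|/2$, so the process terminates.

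The Frobenius norm of a PSD matrix is at most its trace, and $\operatorname{tr}\hat\beta(y)=\int_{\mathbb X_l}M_j\,dx\le C|\mathbb X_l|$. With $m_j=\iint M_j$, we obtain
$$\|1_{\mathbb X_l\setminus\mathbb X_{l+1}}\hat\alpha\|^2\le\frac{2k_j^2}{|\mathbb X_l|},\qquad\|\hat\beta\|^2\le C|\mathbb X_l|\min\{m_j,2^{-l}\}.$$
Scale these two functions by reciprocal constants to make their norms equal. Let $A$ and $B$ be their direct sums over all $j$ and $l$. Since $\sum_jm_j\le C$, the Cauchy–Schwarz inequality gives
$$\|A\|\|B\|\le C\sum_{l,j}k_j\min\{m_j,2^{-l}\}^{1/2}\le C\sqrt D\sum_{l\ge0}\min\{1,D2^{-l}\}^{1/2}\le C\sqrt D\log(2D).\qquad∎$$

We now prove the rigidity lemma. The *quartic part* of a polynomial is its homogeneous component of degree four.

**Lemma 5.** *Let $\Phi$ map $\mathbb R^\ell$ into a real Hilbert space. Suppose that for every $h$, the function $z\mapsto\langle\Phi(z),\Phi(z+h)\rangle$ is a polynomial of degree at most four. Let $P$ and $P_h$ be the quartic parts of $|\Phi(z)|^2$ and $|\Phi(z+h)-\Phi(z)|^2$. Then $0\le P_h\le4P$. If $P\ne0$ and $P_h=0$ for every $h$, then $P\ge g^2$ for some nonzero quadratic form $g$.*

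*Proof.* The first assertion follows by letting $z\to\infty$ along rays in
$$0\le|\Phi(z+h)-\Phi(z)|^2\le2|\Phi(z+h)|^2+2|\Phi(z)|^2.$$

Suppose that all $P_h$ vanish. Then each $\langle\Phi(z),\Phi(z+h)\rangle$ has quartic part $P$. Along a free ultrafilter on the positive integers $R$, define
$$K(z,z')=\lim_RR^{-4}\langle\Phi(Rz),\Phi(Rz')\rangle .$$
This is a finite PSD kernel, so $K(z,z')=\langle\Psi(z),\Psi(z')\rangle$ for a Hilbert space valued map $\Psi$ with $|\Psi(z)|^2=P(z)$. For each $h$, the function $K(z,z+h)$ is again a polynomial of degree at most four with quartic part $P$.

The map $\Psi$ is homogeneous. Indeed, fix $z$ and $\eta\ne0$. The polynomial $s\mapsto K(sz,(s+\eta)z)$ is bounded in absolute value by $P(z)s^2(s+\eta)^2$, and its coefficient of $s^4$ is $P(z)$. It therefore equals this bound. Hence $K(sz,s'z)=P(z)s^2s'^2$ for all $s,s'$, and so $\Psi(sz)=s^2\Psi(z)$.

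The map $\Psi$ is also continuous. The polynomial $z\mapsto|\Psi(z+h)-\Psi(z)|^2$ has degree at most three and is $O(|h|^4)$ for $|z|\le|h|$. By equivalence of norms on cubics, it is $O(|h|(|z|+|h|)^3)$ everywhere.

These two facts give
$$K(z,h)=\lim_{s\to0}s^{-2}K(sz,sz+h).$$
The right side is the quadratic part of the polynomial $z\mapsto K(z,z+h)$. Choose $h$ with $P(h)>0$. Then $g(z)=K(z,h)/\sqrt{P(h)}$ is a quadratic form with $g(h)\ne0$ and $g^2\le P$. ∎

We apply this to the form of Choi and Lam (1977),
$$\Gamma(z)=z_4^4+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_1z_2z_3z_4,$$
which is nonnegative by the arithmetic–geometric mean inequality. The following property is classical.

**Lemma 6.** *If a quadratic form $g$ satisfies $g^2\le C\Gamma$, then $g=0$.*

*Proof.* Restricting to the coordinate planes of $(z_i,z_4)$ shows that $g$ is a combination of $z_4^2,z_1z_2,z_2z_3,z_3z_1$. It vanishes at the four sign vectors with $z_4=z_1z_2z_3=1$. The values of the four monomials at these points form a Hadamard matrix, so $g=0$. ∎

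**Theorem 2.** *For $n\ge15$ and small $\varepsilon$, we have $\operatorname{sdp}_{m,n}(\varepsilon)\ge\varepsilon^{-(n-14)/4}/(C\log^2(1/\varepsilon))$.*

*Proof.* Use Lemma 1 with $P=\Gamma$, $\ell=4$ and $q=n-5$. A face of a semidefinite cone is a semidefinite cone and is self-dual in its span. So Lemma 4 applies, with $D$ at most twice the size of the formulation.

Put $\delta=\varepsilon^{1/4}$. Since $q-9=n-14$, it suffices to rule out a sequence of formulations with
$$\delta\to0,\qquad\delta^{(q-9)/2}\|A\|\|B\|\to0.\tag{2}$$
Assume that such a sequence exists, and take all limits along one free ultrafilter on it.

For $i=0,\dots,q$, we construct PSD matrix functions $A_i$ in the domain of $U_i$ such that

(a) $\|A_i\|=O(\delta^{i/2}\|A\|)$ along the sequence;

(b) the function $\varphi_i(z)=\lim\delta^{-4}\langle S_{\delta z}U_iA_i,B\rangle$ equals $P_i(z)+O(1+|z|^3)$, where $P_i$ is a nonzero quartic form with $0\le P_i\le4^i\Gamma$.

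By (1) and Lemma 1, we may start with $A_0=A$ and $P_0=\Gamma$. Given $A_{i-1}$, let $F$ be the pointwise PSD square root of $T_iA_{i-1}$, and define
$$K_\delta(z,z')=\delta^{-4}\big\langle U_i\big[(S_{\delta z}F)(S_{\delta z'}F)\big],B\big\rangle .$$
For symmetric matrices $X,X'$ we have $\operatorname{tr}(XX'B)=\langle XB^{1/2},X'B^{1/2}\rangle_F$, so $K_\delta$ is a PSD kernel. Its diagonal tends to $\varphi_{i-1}$. Hence its limit is finite, and has the form $\langle\Phi(z),\Phi(z')\rangle$ with $|\Phi|^2=\varphi_{i-1}$.

We verify the hypothesis of Lemma 5. Fix $h$ and put $G=F\,S_{\delta h}F$. The inequality $\|XX'\|_F^2\le\|X^2\|_F\|X'^2\|_F$ gives $\|G\|\le\|F^2\|\le\|A_{i-1}\|$. Moreover,
$$K_\delta(z,z+h)=\delta^{-4}\langle S_{\delta z}U_iG,B\rangle .$$
Take $q$ finite differences of this function of $z$, with arbitrary fixed increments. Assign one difference to each of the $q-i$ factors of $U_i$ and apply Lemma 2. Each remaining difference has norm at most $2$. The result is
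$$O\big(\delta^{-4}\,\delta^{(q-i)/2}\,\delta^{(i-1)/2}\|A\|\|B\|\big),$$
which tends to zero by (2).

Thus all differences of order $q$ of $z\mapsto\langle\Phi(z),\Phi(z+h)\rangle$ vanish. A locally bounded function with this property is a polynomial (Fréchet's theorem; see Kuczma, 2009, Ch. 15). By (b) for $i-1$ and the Cauchy–Schwarz inequality, our function is $O(1+|z|^4)$. So it is a polynomial of degree at most four.

Lemma 5 now applies with $P=P_{i-1}$. By Lemma 6, this form dominates no nonzero square. Hence there is a vector $h$, fixed along the sequence, with $P_h\ne0$. Set
$$A_i=(\Delta_{\delta h}F)^2,\qquad P_i=P_h .$$
Then $\varphi_i(z)=|\Phi(z+h)-\Phi(z)|^2$, which gives (b). Lemmas 3 and 2 give (a):
$$\|A_i\|\le\|\Delta_{\delta h}T_iA_{i-1}\|\le(4\pi\delta|h|_1)^{1/2}\|A_{i-1}\| .$$

For $i=q$, property (a) and (2) imply $\delta^{-4}\|A_q\|\|B\|\to0$. Therefore $\varphi_q=0$, contradicting $P_q\ne0$. ∎

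### 3.2 The upper bound

The next lemma is a polynomial counterpart of the local SOS decomposition of Fefferman and Phong (1978).

**Lemma 7.** *For each $d$ there is $\kappa$ with the following property. If $P$ is a polynomial of degree at most three and $P+|z|^4\ge0$ on $\mathbb R^d$, then $P+\kappa(1+|z|^4)+\mu(|z|^2-1)$ is SOS for some $\mu\ge0$.*

*Proof.* Let $G_\mu=P+|z|^4+\mu(|z|^2-1)$. Its minimum is continuous in $\mu$, nonnegative at $\mu=0$, and at most $P(0)-\mu$. Choose $\mu\ge0$ to maximize this minimum. Some minimizer $z_0$ of $G_\mu$ has $|z_0|\le1$, since otherwise a small increase of $\mu$ would increase the minimum.

Expand in homogeneous parts:
$$G_\mu(z_0+w)=G_\mu(z_0)+Q_2(w)+Q_3(w)+|w|^4 .$$
Minimality along lines gives $Q_2\ge0$ and $Q_3^2\le4Q_2|w|^4$. Rotate so that $Q_2=\sum\lambda_iw_i^2$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. On the unit ball of the subspace $w_1=\dots=w_{i-1}=0$, we have $|Q_3|\le2\sqrt{\lambda_i}$. Grouping monomials by their smallest index therefore yields $Q_3=2\sum\sqrt{\lambda_i}\,w_ig_i(w)$, where the quadratic forms $g_i$ have coefficients bounded in terms of $d$. Completing squares shows that $G_\mu(z)+\sum g_i(z-z_0)^2$ is SOS.

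The polynomial $1+|z|^4=\frac12(1+|z|^2)^2+\frac12(1-|z|^2)^2$ has a positive definite Gram matrix in the monomials of degree at most two. Hence $\kappa(1+|z|^4)-|z|^4-\sum g_i(z-z_0)^2$ is SOS for some $\kappa=\kappa(d)$. Add the two sums of squares. ∎

**Theorem 3.** *For $n\ge2$, we have $\operatorname{sdp}_{m,n}(\varepsilon)\le C\varepsilon^{-(n-1)/4}$, using blocks of order at most $\binom{n+1}2$.*

*Proof.* Introduce a variable $\nu$ that bounds the absolute values of the entries of $\mathcal B$. For a dehomogenization $p$ and $c\in[-1,1]^{n-1}$, let $P_c(z)$ be the cubic Taylor polynomial of $p(c+z)$. For a suitable constant $C_1\ge1$,
$$|p(c+z)-P_c(z)|\le C_1\nu|z|^4\ \ (|z|\le1),\qquad|P_c(z)|+\nu\le C_1\nu|z|^4\ \ (|z|\ge1).$$

Put $\delta^4=\varepsilon/(C_1\nu_0(2\kappa+1))$. Cover the cube by $O(\delta^{1-n})$ balls of radius $\delta$ centered in it. For each $p$ and each center $c$, require that
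$$P_c(\delta z)+C_1\nu\delta^4(\kappa|z|^4-\kappa-1)+\mu(|z|^2-1)\quad\text{is SOS for some }\mu\ge0 .$$
For $|z|\le1$, this implies $P_c(\delta z)\ge C_1\nu\delta^4$ and hence $p(c+\delta z)\ge0$. So the resulting cone lies in $PSD_{m,n}$.

For $\mathcal B=\mathcal A+\varepsilon\mathcal I$ as in Definition 1, take $\nu=\nu_0$. Then $P_c-\varepsilon+C_1\nu|z|^4\ge0$ everywhere. Lemma 7, applied to $(P_c(\delta z)-\varepsilon)/(C_1\nu\delta^4)$, gives exactly the required constraint. ∎

## 4 Power cone formulations

### 4.1 The lower bound

Here $\ell=1$ and $q=n-2$. A *rectangle* is a product set $E\times F$. We use a corruption inequality in the sense of Razborov (1992). Klartag and Regev (2011) use averages over hyperplanes for a related purpose.

**Lemma 8.** *For $0<\delta\le1$, every measurable rectangle $R\subseteq\mathbb X\times\mathbb Y$ satisfies*
$$\mu_\delta(R)\le q\,\mu_0(R)+(4\pi\delta)^{q/2}|R|^{1/2}.$$

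*Proof.* Let $R=E\times F$. Put $f_0=1_E$ and $f_i=(T_if_{i-1}-S_{-\delta}T_if_{i-1})_+$. Lemma 2 gives $\|f_q\|\le(4\pi\delta)^{q/2}|E|^{1/2}$. Since $f_i\le T_if_{i-1}$, we have $U_if_i\le U_0f_0$ for all $i$.

Apply $U_i$ to the inequality $S_\delta T_if_{i-1}\le T_if_{i-1}+S_\delta f_i$ to get
$$S_\delta U_{i-1}f_{i-1}\le U_0f_0+S_\delta U_if_i .$$
Sum over $i$, pair with $1_F$, and use (1). ∎

**Lemma 9.** *Let $H$ be a finite matrix of rank at most three with entries in $[0,1]$, and let $0<\sigma\le1/2$. The set $\{H\ge60\sigma\}$ is covered by $O(\log^3(1/\sigma))$ rectangles on which $H\ge\sigma$.*

*Proof.* Choose a column basis of maximal volume, adding zero columns if necessary. Every column is a combination of these three with coefficients in $[-1,1]$. Let $\alpha(x)$ be the sum of their entries in row $x$. After deleting zero rows,
$$H=\alpha g,\qquad g(x,y)=b_0(y)+b_1(y)\xi(x)+b_2(y)\zeta(x)\in[0,1],$$
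with $\alpha\le3$, $\xi,\zeta\in[0,1]$ and $|b_2|\le2$.

Discard rows with $\alpha<\sigma$, and group the others by the dyadic size of $\alpha$. It now suffices, for $\sigma/2\le s\le1$, to cover $\{g\ge30s\}$ by $O(\log^2(1/\sigma))$ rectangles on which $g\ge s$. Group the columns by the sign and dyadic size of $b_2$. Replacing $\zeta$ by $1-\zeta$ if needed, we may assume that $b_2\in[\beta/2,\beta]$ for some $\beta\le2$, or that $b_2\in[0,\beta]$ with $\beta=s$.

Let $F(\xi)$ describe the lower boundary of the convex hull of the points $(\xi(x),\zeta(x))$. Then $g=g_y(\xi)+b_2(\zeta-F(\xi))$, where $g_y=b_0+b_1\xi+b_2F$ is convex with values in $[0,1]$. From left to right, cut the domain of $F$ into maximal closed intervals on which the chord exceeds $F$ by at most $4s/\beta$. There are at most $1+1/s$ intervals, because $F$ has total variation at most $2$.

Call an interval *low* for $y$ if $g_y<s$ somewhere on it. Every interval except the last has an endpoint with $g_y\ge2s$. By convexity, each $y$ has at most two low intervals, and they are adjacent. Assign each row to an interval containing its $\xi$, and treat intervals of each parity separately. Then each $y$ has at most one low interval.

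First consider pairs for which the interval of $x$ is not low for $y$. For each binary digit of the interval index and each value of that digit, take the rows having this value and the columns with no low interval having it. These rectangles cover all such pairs, and $g\ge s$ on them.

For the other pairs, let $A_1(x),A_2(x)$ be the barycentric coordinates of $\xi(x)$ in its interval. Let $B_1(y),B_2(y)$ be the values of $g_y$ at the ends of its low interval. Put $A_3=\zeta-F(\xi)$ and $B_3=b_2$. When the two intervals coincide,
$$0\le\sum_lA_lB_l-g\le4s.$$
So the remaining pairs with $g\ge30s$ are covered by the rectangles $\{A_l\ge2^{-i}\}\times\{B_l\ge5s2^i\}$, $i\ge0$, of which $O(\log(1/\sigma))$ are nonempty. On these rectangles $g\ge s$, whether or not the two intervals coincide. ∎

**Theorem 4.** *For $n\ge5$ and small $\varepsilon$, every formulation of an $\varepsilon$-approximation by $r$ cones of dimension at most three has $r\ge\varepsilon^{-(n-4)/2}/\log^C(1/\varepsilon)$.*

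*Proof.* We may assume $r\le\varepsilon^{-n}$. Lemma 1 with $P(t)=t^2$ gives $M=\sum_jM_j\le C$, where each $M_j$ is nonnegative and has rank at most three. Put $J=C\log^3(1/\varepsilon)$ and $\delta^2=C_1J\varepsilon$, with $C_1$ large. On the support of $\mu_\delta$ we have $\delta^2/2\le M\le2\delta^2$.

Apply Lemma 9, after a constant rescaling, to each $M_j$ and each dyadic $\sigma\in[\delta^2/(1000r),\delta^2]$. Each application gives at most $J$ rectangles. Let $G=\sum\sigma1_R$, summed over all of them. Then
$$G\le2JM,\qquad\sum\sigma\le2rJ\delta^2,\qquad\sum\sigma|R|\le CJ.$$

On the support of $\mu_\delta$, the terms with $M_j\ge\delta^2/(4r)$ add up to at least $\delta^2/4$, and each contributes at least $M_j/120$ to $G$. Lemma 8 and the Cauchy–Schwarz inequality now give
$$\frac{\delta^2}{480}\le\int G\,d\mu_\delta\le CJ\varepsilon+C\delta^{q/2}J\delta\sqrt r .$$
For large $C_1$ the first term on the right is absorbed. Hence $r\ge\delta^{2-q}/(CJ^2)$, as required. ∎

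Both lower bounds carry over to constrained polynomial optimization.

**Corollary 1.** *Let $\mathbb S\subseteq\mathbb R^{n-1}$ have nonempty interior. Let $\mathbb G$ be a cone of polynomials of degree at most four that are nonnegative on $\mathbb S$. Suppose it contains $p+\varepsilon$ for every globally nonnegative $p$ of degree at most four with coefficients in $[-1,1]$. Then the bounds of Theorems 2 and 4, in their ranges of $n$, hold for formulations of $\mathbb G$, with constants depending also on $\mathbb S$.*

*Proof.* After an affine change of variables, $\mathbb X\subseteq\mathbb S$. The proof of Lemma 1 then applies with the polynomials $P(t(\cdot,y))+C\varepsilon$ in place of $\mathcal A_y+C\varepsilon\mathcal I$. The two theorems use the formulation only through that lemma. ∎

### 4.2 The upper bound

We first treat seven variables, and later discretize the others. The argument passes through holomorphic functions, all of which are assumed real at real points.

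Let $\mathbb B=[-1,1]^7$ and $\mathbb D=\{z\in\mathbb C^7:|z|_\infty<2\}$. Let $\mathbb W$ be the convex cone of real power series $\sum c_\alpha z^\alpha$ with $\sum_{\alpha\ne0}2^{|\alpha|}|c_\alpha|\le c_0$. A *patch* is a map $\phi:E\to\mathbb B$ with $E\subseteq\mathbb B$. Patches $\phi_1,\dots,\phi_N$ *generate* a function $f$ on $\mathbb B$ if
$$f=\sum_k1_{E_k}\,W_k\circ\phi_k\quad\text{with }W_k\in\mathbb W .$$
For a family $\mathbb F$, let $N(\mathbb F,\varepsilon)$ be the least length of one list of patches that generates $f+\varepsilon$ for all $f\in\mathbb F$. We use three rules.

**(R1)** The functions generated by a list form a convex cone. If the $\phi_k$ generate $f$ and $\phi:E\to\mathbb B$ is a patch, then the $\phi_k\circ\phi$ generate $1_E\,f\circ\phi$.

**(R2)** Given $E\subseteq\mathbb B$ and $\eta>0$, one list of $O_\eta(1)$ patches generates $1_Ef$ for every $f$ that is at least $\eta$ on $E$, and is holomorphic and bounded by $1/\eta$ within distance $\eta$ of $E$. To see this, cut $E$ into pieces of small diameter $\beta=\beta(\eta)$. On each piece use $\phi(x)=(x-x_0)/\beta$, with $x_0$ in the piece, and apply Cauchy's estimates.

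**(R3)** Let $0<\gamma<1$ and $L\gamma^\theta<1$. If $N$ is bounded on $[\gamma,1]$ and $N(\gamma\varepsilon)\le LN(\varepsilon)+O(\varepsilon^{-\theta})$, then $N(\varepsilon)=O(\varepsilon^{-\theta})$. Below, boundedness on $[\gamma,1]$ always follows from (R2).

We also need a standard lattice point estimate.

**Lemma 10.** *For $\omega\in[-1,1]^6$ and $\tau\ge1/2$, at most $C\tau^2\log(2+\tau)$ points $k\in\mathbb Z^6$ satisfy $\big||k-\omega|^2-\tau\big|\le1$.*

*Proof.* Such points have $|k|_\infty\le L=C\sqrt\tau$. Fix the last two coordinates, in $O(L^2)$ ways, and split the other four into two pairs. By the Cauchy–Schwarz inequality, it suffices to show for each $\omega'\in\mathbb R^2$ that $O(L^2\log L)$ pairs of integer points $k,k'\in[-L,L]^2$ satisfy
$$\big||k-\omega'|^2-|k'-\omega'|^2\big|<1.$$
Put $h=k-k'$. The case $h=0$ gives $O(L^2)$ pairs. For fixed $h\ne0$, the integer $h\cdot(k+k')$ has at most two possible values, which leaves $O(L\gcd(h)/|h|_\infty)$ choices. Finally, $\sum_{0<|h|_\infty\le2L}\gcd(h)/|h|_\infty=O(L\log L)$. ∎

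Write $x=(u,a)$ with $u\in\mathbb R^6$. Let $\mathbb H_\rho$ consist of the functions $(a-\psi(u))^2U(u,a)$, where $\psi$ and $U$ are holomorphic on $\mathbb D$ and satisfy
$$|U-1|\le\tfrac12,\qquad|\psi(0)|+|\nabla\psi(0)|_1\le\tfrac12,\qquad|\partial_i\partial_j\psi|\le\rho^2 .$$
The next proof uses the same patches on many separated regions and then subtracts the unwanted contributions. This device comes from Shitov (2014) and Kwan et al. (2022).

**Proposition 1.** *For every $\theta>2$ there is $\rho>0$ with $N(\mathbb H_\rho,\varepsilon)=O(\varepsilon^{-\theta})$.*

*Proof.* Fix a large absolute constant $H$, and then a large integer $1/\rho$. Put $L=\lceil\log(1/\rho)\rceil$ and $\gamma=H^2\rho^4$. Partition $[-1,1]^6$ into cubes of side $2\rho$, and let $c(u)$ be the center of the cube containing $u$. Give two cubes the same color if their centers differ by an element of $2L\rho\mathbb Z^6$.

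For each color, each $w\in\rho\mathbb Z^6$ and each $s\in\rho^2\mathbb Z$ with $|w|_\infty,|s|\le10$, put
$$\Pi(u)=|u|^2-|u-c(u)|^2+w\cdot u+s,\qquad\phi(u,a)=\Big(\frac{u-c(u)}\rho,\ \frac{a-\Pi(u)}{H\rho^2}\Big).$$
The domain $E$ of $\phi$ consists of the points of $\mathbb B$ over cubes of that color with $|a-\Pi(u)|\le H\rho^2$. There are $O(L^6\rho^{-8})$ such patches, and each is affine over each cube.

Let $f=(a-\psi)^2U\in\mathbb H_\rho$ and $t=a-\psi(u)$. Round $v=\nabla\psi(0)$ to $v^*\in\rho\mathbb Z^6$, and put $e=(v^*-v)/2$. For each center $c$, select the patch with the color of $c$, with $w=v^*-2c$, and with $s$ nearest to $\psi(0)+|c|^2-2e\cdot c$. Denote its data by $\Pi_c,\phi_c,E_c$. Then
$$\Pi_c(u)-\psi(u)=|u-c+e|^2+O(\rho^2),\tag{3}$$
with an absolute implied constant. Consequently, the set $E^0=\{(u,a):(u,a)\in E_{c(u)}\}$ satisfies
$$\{|t|\le\rho^2\}\subseteq E^0\subseteq\{|t|\le2H\rho^2\}.$$

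Over the cube centered at $c$, the affine inverse of $\phi_c$ maps $\mathbb D$ into $\mathbb D$. It transforms $f$ into $\gamma f_c$, where the function replacing $\psi$ in $f_c$ is
$$\bar\psi(\bar u)=\frac{\psi(c+\rho\bar u)-\Pi_c(c)-\rho v^*\cdot\bar u}{H\rho^2}.$$
Its value and gradient at $0$ are $O(1/H)$, and its second derivatives are bounded by $\rho^2/H$. Thus $f_c\in\mathbb H_\rho$. Consider the remainder
$$R=f+\gamma\varepsilon-\gamma\sum_c1_{E_c}(f_c+\varepsilon)\circ\phi_c .$$

Call a term *stray* at $x$ if $x\in E_c$ and $c\ne c(u)$. Then $c=c(u)+2L\rho k$ with $k\in\mathbb Z^6\setminus\{0\}$. By (3), for small $\rho$,
$$\big||k-\omega|^2-\tau\big|\le\tfrac14,\qquad\text{where }\ \omega=\frac{u-c(u)+e}{2L\rho},\quad\tau=\frac t{4L^2\rho^2}.$$
Since $|\omega|=O(1/L)$, this forces $\tau\ge1/2$, and hence $t>2H\rho^2$. So there are no stray terms on $E^0$, and $R=0$ there.

Off $E^0$, every nonzero term of the sum is stray and contributes at most $C\gamma$. By Lemma 10, their total is at most
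$$C\gamma\tau^2\log(1/\rho)\le CH^2t^2L^{-3}\le t^2/4 .$$
Since $f\ge t^2/2$, we get $R\ge\rho^4/4$ off $E^0$.

The cubes and all the domains $E$ cut $\mathbb B$ into $O_\rho(1)$ cells, which do not depend on $f$. On each cell, $R$ is either zero or satisfies (R2) with $\eta$ depending only on $\rho$. By (R1),
$$N(\mathbb H_\rho,\gamma\varepsilon)\le CL^6\rho^{-8}N(\mathbb H_\rho,\varepsilon)+O_\rho(1).$$
For $\theta>2$ and small $\rho$, we have $CL^6\rho^{-8}\gamma^\theta<1$. Apply (R3). ∎

Let $\mathbb P_j$ consist of the holomorphic functions on $\mathbb D$ that are bounded by $1$, are nonnegative at real points, and depend on at most $j$ variables. Their zero sets may be singular. We reduce them to $\mathbb H_\rho$ by the induction of Fefferman and Phong (1978).

**Proposition 2.** *For every $\theta>2$ and $0\le j\le7$, we have $N(\mathbb P_j,\varepsilon)=O(\varepsilon^{-\theta})$.*

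*Proof.* The case $j=0$ is immediate. For $j\ge1$, take $\rho$ from Proposition 1, and partition $\mathbb B$ into cubes of a small side $2\sigma$. Call a cube *flat* for $p\in\mathbb P_j$ if it contains a point $x$ with $p(x)\le\sigma^4$ and $\partial_i^2p(x)\le\sigma^2$ for all $i$.

*Flat cubes.* Let $P(z)$ be the cubic Taylor polynomial of $\sigma^{-4}p(x+\sigma z)$. The remainder is bounded by an absolute constant for complex $|z|_\infty\le3$, so $P\ge-C$ on $\mathbb B$. The mean of $P$ on $\mathbb B$ is $P(0)+\frac16\sum_i\partial_i^2P(0)\le3$. Thus its $L^1$ norm, and hence its coefficients, are bounded. If $c$ is the center of the cube, it follows that
$$p(c+\sigma z)=C_1\sigma^4\bar p(z),\qquad\bar p\in\mathbb P_j,$$
with $C_1$ absolute. Fix $\sigma$ so that $\sigma^{-7}(C_1\sigma^4)^\theta<1$.

*Other cubes.* Subdivide them into cubes of side $2\beta$, and let $x_0$ be the center of one of these. The small constants $\beta_1,\beta_0,\beta_2,\beta$ are chosen in this order, depending only on $\sigma$ and $\rho$. If $p(x_0)\ge\beta_0$, then $p\ge\beta_0/2$ on the small cube and (R2) applies.

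Otherwise, since $\beta_0\le\sigma^4$, we may permute coordinates so that $\lambda=\partial_a^2p(x_0)>\sigma^2$. Write $x_0=(u_0,a_0)$. Choose $\beta_1$ so that $\lambda\beta_1^2\le1$ and $|\partial_a^2p-\lambda|\le\lambda/8$ on the polydisc of radius $2\beta_1$ about $x_0$. Nonnegativity gives $|\partial_ap(x_0)|\le C\sqrt{\beta_0}$. We can therefore arrange that $|\partial_ap(u,a_0)|\le\lambda\beta_1/8$ for complex $|u-u_0|_\infty<\beta_2$.

For these $u$, the map $a\mapsto a-\partial_ap(u,a)/\lambda$ is a contraction of the disc $|a-a_0|\le\beta_1/4$. Its fixed point $\psi(u)$ is holomorphic, and real for real $u$. Taylor's formula gives
$$p(u,a)=p(u,\psi(u))+\tfrac\lambda2(a-\psi(u))^2U(u,a),\qquad|U-1|\le\tfrac18 .$$
Put $\phi(u,a)=((u-u_0)/\beta,(a-a_0)/\beta_1)$. By Cauchy's estimates, for small $\beta$ this identity reads
$$p=\big(\bar p+\tfrac12\lambda\beta_1^2f\big)\circ\phi,\qquad\bar p\in\mathbb P_{j-1},\quad f\in\mathbb H_\rho .$$

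Include the patches for every cube, every case and every permutation of coordinates, and one more patch for constants. The induction hypothesis and Proposition 1 give
$$N(\mathbb P_j,C_1\sigma^4\varepsilon)\le\sigma^{-7}N(\mathbb P_j,\varepsilon)+O(\varepsilon^{-\theta}).$$
Apply (R3). ∎

**Theorem 5.** *For $n\ge8$ and every $\eta>0$, some $\varepsilon$-approximation of $PSD_{m,n}$ has a formulation by $O(\varepsilon^{-(n-4)/2-\eta})$ copies of $\mathbb R_+$.*

*Proof.* Take $N=O(\varepsilon^{-2-\eta/2})$ patches from Proposition 2, all with nonempty domains. Let $p\in\mathbb P_7$ be a polynomial of degree at most $m$. Every $W\in\mathbb W$ is at least half its constant term on $\mathbb B$. Hence each series in the representation of $p+\varepsilon$ has constant term at most $4$.

Truncate these series at degree $L$. Each truncation is a nonnegative combination of $1$ and the functions $1\pm z^\alpha$. Thus $p+\varepsilon=g+e$, where $g$ lies in the cone of $O(NL^7)$ fixed bounded nonnegative functions, and $\sup_{\mathbb B}|e|\le4N2^{-L}$.

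The error $e$ lies in a fixed space of dimension $r=O(NL^7)$. Choose an Auerbach basis $e_1,\dots,e_r$ of this space in the supremum norm, so that the basis vectors and the coordinate functionals have norm one. Then $e+r\sup|e|$ is a nonnegative combination of $1$ and the nonnegative functions $1\pm e_i$. With $L=O(\log(2/\varepsilon))$, we can ensure $r\sup|e|\le\varepsilon$.

Let $\mathbb G_\varepsilon$ consist of the polynomials of degree at most $m$ that agree on $\mathbb B$ with a nonnegative combination of all the nonnegative functions just listed. This cone has a linear formulation of size $O(\varepsilon^{-2-\eta})$. Its members are nonnegative on $\mathbb B$, and it contains every $p+2\varepsilon$ as above.

Finally, let a variable $\nu$ bound the absolute values of the entries of $\mathcal B$. In each dehomogenization, fix $n-8$ variables at the points of a grid of mesh at most $\delta$ in $[-1,1]^{n-8}$, and call the resulting polynomials *slices*. Multilinear interpolation on this grid has error at most $C_2\nu\delta^2$. So $\mathcal B$ is PSD if every slice minus $C_2\nu\delta^2$ belongs to $\mathbb G_{\varepsilon'}$. These constraints define our cone.

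For $\mathcal B=\mathcal A+\varepsilon\mathcal I$ as in Definition 1, every slice equals $\varepsilon+C_3p$ with $p\in\mathbb P_7$, for a suitable constant $C_3\ge1$. The constraints therefore hold with $\nu=\nu_0$, $\delta^2=\varepsilon/(2C_2\nu_0)$ and $\varepsilon'=\varepsilon/(4C_3)$. The size is $O(\varepsilon^{-(n-8)/2}\varepsilon^{-2-\eta})$. ∎

Theorems 2–5 together prove Theorem 1.

## 5 Conclusions

For tensors of even order at least four, approximating the PSD cone has exponent $n/4+O(1)$ with semidefinite cones, and exactly $(n-4)/2$ with power cones when $n\ge8$. For large fixed $n$, the best hierarchy built from $H^+$-tensors therefore needs roughly the square of the number of variables used by the best semidefinite one. The exponent for power cones, and the leading term of the semidefinite exponent, do not depend on the order.

Several questions remain. The semidefinite exponent is located only within an interval of length $13/4$, and the limiting argument gives no explicit constant in Theorem 2. We have not determined the power cone exponent for $n\le7$. Our measure of size counts scalar variables; for the sum of the block orders, Theorem 2 gives only half the stated exponent. Finally, the lower bounds do not cover methods that adapt the formulation to the input, such as the basis pursuit of Ahmadi and Hall (2017).
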